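# Crystallographic Symmetrization with Linearly Many Coefficient Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous field on $\mathbb R^n$ can be made invariant under a crystallographic group $G$ by reading $r$ coefficient fields at one query point and combining them with $r$ fixed bases. Lin et al. (2026) obtain the query point from an affine reflection supergroup. This needs at least $2^n$ fields when $G$ is torsion-free, and in each dimension $n\ge4$ some groups have no such supergroup. We ask how far $r$ can be reduced if the query map is any continuous invariant map to $\mathbb R^n$ and approximation is uniform. We prove that $3n$ fields suffice for every $G$, and that some $G$ requires at least $n+2-\log_2(n+1)$. For each of the 17 planar groups we find the exact minimum, which is at most three. The upper bound is an existence result and rests on a new topological theorem: every compact $n$-dimensional pseudomanifold has a continuous map to $\mathbb R^n$ with at most $2n$ points in each fiber. For continuous maps, this halves Gromov's bound for manifolds and extends it to singular spaces.

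## 1. Introduction

Periodic patterns and materials are often stored as continuous fields on a grid. The size of a grid grows exponentially with its dimension, so it is desirable to impose symmetry without raising that dimension. Lin et al. (2026) achieve this by placing the target group $G$ inside an affine reflection group $W_a$. They reflect a point into a chamber of $W_a$, read $[W_a:G]$ coefficient fields there, and combine the values with fixed invariant bases.

However, the index can be exponential in the dimension, and Lin et al. show that $W_a$ need not exist beyond dimension three. These could be limitations of reflections alone. They could also be unavoidable for every method that reads its fields at a single point of $\mathbb R^n$.

We separate the two possibilities by allowing any continuous invariant query map to $\mathbb R^n$ and any continuous invariant bases. Let $r(G)$ be the least number of fields that gives uniform approximation of all continuous $G$-invariant functions. We prove three results.

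(i) **Planar groups.** The value of $r(G)$ is 1 for nine planar groups, 2 for six, and 3 for $pg$ and $p2gg$.

(ii) **Arbitrary dimension.** The largest value of $r(G)$ in dimension $n$ lies between $n+2-\log_2(n+1)$ and $3n$.

(iii) **Maps with small fibers.** Every compact $n$-dimensional pseudomanifold, in particular $\mathbb R^n/G$, has a continuous map to $\mathbb R^n$ that is at most $2n$-to-one.

The main work is in (iii). The maps behind (iii) and the upper bound in (ii) are continuous, and we make no claim about their smoothness or cost of evaluation.

**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 computes optimal planar bases. Appendix A discusses earlier work. Appendix B proves the approximation lemmas and the lower bound, and Appendix C proves the upper bound.

## 2. Preliminaries

**Crystallographic groups.** A crystallographic group $G$ is a discrete group of isometries of $\mathbb R^n$ with compact orbit space $X_G=\mathbb R^n/G$. We identify continuous $G$-invariant maps on $\mathbb R^n$ with continuous maps on $X_G$.

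**Symmetrizers.** A **symmetrizer of rank $r$** consists of a continuous **query map** $\pi:X_G\to\mathbb R^n$ and continuous **bases** $\eta=(\eta_1,\dots,\eta_r):X_G\to\mathbb R^r$. It represents the functions
$$
f(x)=\sum_{i=1}^r\varphi_i(\pi(x))\,\eta_i(x),\qquad \varphi_i\in C(\mathbb R^n).\tag{1}
$$
It is **universal** if these functions are uniformly dense in $C(X_G)$. We write $r(G)$ for the least rank of a universal symmetrizer.

Lin et al. state their guarantee in $L^2$, but their proof also gives uniform approximation, since trigonometric polynomials are uniformly dense. The distinction matters once $\pi$ is free. Collapsing the boundary of a convex asymmetric unit to a point loses nothing in $L^2$, yet it forces every pattern to be constant along that boundary.

**Multiplicity and pseudomanifolds.** The **multiplicity** of a map is the supremum of the cardinalities of its fibers. A **compact $n$-pseudomanifold** is a finite simplicial complex that is a union of $n$-simplices, with each $(n-1)$-simplex lying in at most two of them. We assume neither orientability nor connectedness.

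## 3. The Rank of Symmetric Representations

### 3.1 Representations Beyond Reflection Groups

Universality can be read off from the fibers of the query map.

**Lemma 3.1.** *A symmetrizer $(\pi,\eta)$ is universal if and only if $\eta(x_1),\dots,\eta(x_k)$ are linearly independent whenever $x_1,\dots,x_k$ are distinct points of one fiber of $\pi$. If it is universal and has rank $r$, then $X_G$ embeds topologically in $\mathbb R^{n+r-1}$.*

When $\pi$ reflects into a chamber of $W_a$, a generic fiber in $X_G$ has $[W_a:G]$ points. The count of Lin et al. is therefore optimal for their query map. If $G$ is torsion-free, this count is at least $2^n$. Indeed, the stabilizer of a vertex of the chamber is a finite reflection group of rank $n$. It has at least $2^n$ elements, and they lie in distinct cosets of $G$.

A different query map can do much better.

**Example 3.2 (Two fields for $\mathbb Z^n$).** There is an embedding $\iota:\mathbb T^{n-1}\times[-1,1]\to\mathbb R^n$. To construct it, start with an interval, and repeatedly place the current set in an open half-space and revolve it about the boundary hyperplane in one more dimension. On $\mathbb T^n=\mathbb T^{n-1}\times S^1$, put
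$$
\pi(\theta,\phi)=\iota(\theta,\cos\phi),\qquad \eta(\theta,\phi)=(1,\sin\phi).
$$
The fibers are the sets $\{(\theta,\pm\phi)\}$, so this symmetrizer is universal. Since $\mathbb T^n$ does not embed in $\mathbb R^n$, we get $r(\mathbb Z^n)=2$.

The example raises three questions. (i) **Exact rank:** what is $r(G)$ in the plane? (ii) **Obstruction:** must the rank grow with the dimension for some groups? (iii) **Existence:** does every group have a query map with small fibers?

### 3.2 Planar Groups

**Theorem 3.3.** *The planar groups have the following ranks. Parentheses give the number of fields used by Lin et al. (2026).*

| $X_G$ | $G$ | $r(G)$ |
|---|---|---|
| Disc | $p2mm$ (1), $p4mm$ (1), $p6mm$ (1), $p2mg$ (2), $c2mm$ (2), $p3m1$ (2), $p31m$ (2), $p4gm$ (4) | 1 |
| Annulus | $pm$ (2) | 1 |
| Sphere | $p2$ (2), $p4$ (2), $p6$ (2), $p3$ (4) | 2 |
| Torus | $p1$ (4) | 2 |
| Möbius band | $cm$ (4) | 2 |
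| Klein bottle | $pg$ (4) | 3 |
| Projective plane | $p2gg$ (4) | 3 |

The earlier count is thus optimal for six groups and can be lowered for eleven. For $p3$ and $p3m1$, the saving is also available by taking $W_a=p3m1$.

### 3.3 Arbitrary Dimension

Let $\alpha(n)\le\log_2(n+1)$ be the number of ones in the binary expansion of $n$.

**Theorem 3.4 (Lower bound).** *For every $n\ge1$, some torsion-free $n$-dimensional crystallographic group $G$ satisfies $r(G)\ge n+2-\alpha(n)$.*

**Theorem 3.5 (Upper bound).** *Every $n$-dimensional crystallographic group $G$ satisfies $r(G)\le3n$.*

We prove Theorem 3.5 by choosing the query map first and the bases afterwards. The next two statements supply these steps.

**Theorem 3.6.** *For $n\ge1$, every compact $n$-pseudomanifold admits a continuous map to $\mathbb R^n$ of multiplicity at most $2n$.*

**Lemma 3.7.** *Let $X$ be a compact metric space, and let $\pi:X\to\mathbb R^n$ be continuous with multiplicity at most $m$. Then some continuous $\eta:X\to\mathbb R^{m+n}$ sends the points of each fiber of $\pi$ to linearly independent vectors.*

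Linear growth in Theorem 3.6 is necessary. For $n=2^l-2$ with $l\ge2$, every continuous map $\mathbb{RP}^n\to\mathbb R^n$ has multiplicity at least $n/2+1$ (Karasev, 2010, Thm. 3).

The proof of Theorem 3.6 has three stages. We first choose $n-1$ coordinates that send every non-manifold point to the boundary of a convex polytope. We then perturb them so that the fibers over the interior are graphs with few crossings. The last coordinate is the cost of a cheapest route along a fiber. Each starting point or shortcut contributes at most two points to a level set, and general position allows only $n$ of them to contribute at once.

## 4. Computation of Optimal Planar Bases

*Proof of Theorem 3.3.* The orbit spaces in the table are classical (Conway et al., 2008). A closed surface or a Möbius band does not embed in $\mathbb R^2$, and a closed non-orientable surface does not embed in $\mathbb R^3$. Lemma 3.1 now gives all the lower bounds.

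For a disc or an annulus, let $\pi$ be an embedding and let $\eta=1$. Example 3.2 covers the torus. In each remaining case we take $\eta_1=1$, arrange that fibers have at most two points, and let the other bases separate those points. Lemma 3.1 then applies. We identify $\mathbb R^2$ with $\mathbb C$, so a complex entry counts as two real bases.

**Sphere.** On the unit sphere, take $\pi=(x_1,x_2)$ and $\eta=(1,x_3)$.

**Möbius band.** Use coordinates $(\theta,s)\sim(\theta+2\pi,-s)$ with $|s|\le1/3$, and take
$$
\pi=\bigl(2+s\cos(\theta/2)+s^2\bigr)e^{i\theta},\qquad \eta=\bigl(1,\ s\sin(\theta/2)\bigr).
$$
Distinct points $(\theta,s)$ and $(\theta,s')$ of a fiber satisfy $s+s'=-\cos(\theta/2)$. This forces $\sin(\theta/2)\ne0$, so $\eta_2$ separates them.

**Klein bottle.** Use $(\theta,\phi)\sim(\theta+2\pi,-\phi)\sim(\theta,\phi+2\pi)$, and take
$$
\pi=(2+\cos\phi)e^{i\theta},\qquad \eta=\bigl(1,\ e^{i\theta/2}\sin\phi\bigr).
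$$
The fibers are $\{(\theta,\pm\phi)\}$, and the two points differ exactly when $\sin\phi\ne0$.

**Projective plane.** Use the unit disc with antipodal boundary points identified, and take $\pi=z^2$ and $\eta=(1,(1-|z|)z)$. The points $\pm z$ differ exactly when $0<|z|<1$. ∎

## 5. Conclusion

With a free continuous query map, the worst-case number of coefficient fields for uniform approximation is $\Theta(n)$, and it is exactly three in the plane. Both the exponential count and the failure beyond dimension three come from the restriction to reflections. We leave open the leading constant, which lies between 1 and 3, and whether a linear count can be achieved with Lipschitz maps that are cheap to evaluate.

## Appendix A. Background

**Symmetric representations.** The form (1) is due to Lin et al. (2026), who derive the bases from a Hironaka decomposition. Adams and Orbanz (2023) instead embed $X_G$ in a Euclidean space, usually of larger dimension, and use one function on that space. Dym et al. (2024) give topological obstructions to continuous canonicalization for other group actions.

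**Multiplicity of maps.** Hurewicz (1933) showed that a compact metric space of dimension $d<n$ maps to $\mathbb R^n$ with multiplicity at most $n/(n-d)$. This gives no bound when $d=n$. The closest result to Theorem 3.6 that we know is due to Gromov (2010, p. 447), as stated by Blagojević and Karasev (2016): every $n$-manifold has a smooth map to $\mathbb R^n$ of multiplicity at most $4n$. It does not cover the spaces $X_G$, which need not be manifolds. Our maps are only continuous, so Theorem 3.6 does not replace the smooth statement. The plan of lowering the dimension by one and then spreading out the fibers is in the spirit of Gromov's work.

**Borrowed tools.** The first part of Lemma 3.1 is an instance of the Stone–Weierstrass theorem for modules (Nachbin, 1967). Lemma 3.7 follows Hurewicz's Baire category method. The lower bound applies a classical non-embedding criterion to real Bott manifolds, whose dual Stiefel–Whitney classes are studied in greater depth by Davis (2025). The simplification of singularities in Appendix C.2 comes from the wrinkling theorem of Eliashberg and Mishachev (1997).

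## Appendix B. Universality and the Lower Bound

### B.1 The Fiber Criterion

*Proof of Lemma 3.1.* Suppose that $\sum_j c_j\eta(x_j)=0$ is a nontrivial relation among distinct points of one fiber. Every function (1) then satisfies $\sum_j c_jf(x_j)=0$, so these functions are not dense.

Conversely, assume independence, and fix $f\in C(X_G)$ and $\varepsilon>0$. For each $y\in\pi(X_G)$ there is $a_y\in\mathbb R^r$ with $f=a_y\cdot\eta$ on $\pi^{-1}(y)$. By compactness, $|f-a_y\cdot\eta|<\varepsilon$ on $\pi^{-1}(U_y)$ for some neighborhood $U_y$ of $y$. Take a finite partition of unity $(\rho_y)$ on $\pi(X_G)$ subordinate to these neighborhoods, with $\rho_y\in C(\mathbb R^n)$. Then $\varphi=\sum_y\rho_ya_y$ gives error less than $\varepsilon$.

Finally, independence makes $x\mapsto(\pi(x),\eta(x)/|\eta(x)|)$ well defined and injective. Its target is
$$
\mathbb R^n\times S^{r-1}\cong\mathbb R^{n-1}\times(\mathbb R^r\setminus\{0\})\subset\mathbb R^{n+r-1},
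$$
and a continuous injection of a compact space into Euclidean space is an embedding. ∎

### B.2 Choice of Bases

*Proof of Lemma 3.7.* Put $r=m+n$. Fix a countable family of closed balls whose interiors form a base of $X$. For pairwise disjoint members $K_1,\dots,K_k$ with $k\le m$, let $\mathcal U\subset C(X,\mathbb R^r)$ consist of the maps $\eta$ for which $\eta(x_1),\dots,\eta(x_k)$ are independent whenever $x_i\in K_i$ and $\pi(x_1)=\dots=\pi(x_k)$. This set is open by compactness. By Baire's theorem, it suffices to show that it is dense.

Fix $\eta$ and $\varepsilon>0$. Each fiber is finite, so its points have disjoint open neighborhoods on which $\eta$ varies by less than $\varepsilon$. Hence each $y\in\pi(X)$ has a neighborhood $U$ and a locally constant map $\eta_U:\pi^{-1}(U)\to\mathbb R^r$ that takes finitely many values and is within $\varepsilon$ of $\eta$. Using a finite smooth partition of unity on $\pi(X)$, set
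$$
\eta'=\sum_U(\rho_U\circ\pi)\,\eta_U .
$$
Then $\|\eta'-\eta\|\le\varepsilon$. Moreover, there is a finite list of smooth maps $\phi:\mathbb R^n\to\mathbb R^r$ such that each value $\eta'(x)$ equals $\phi(\pi(x))$ for some $\phi$ in the list.

The matrices $(\eta'(x_1),\dots,\eta'(x_k))$ arising from a common fiber therefore lie in finitely many smooth images of $\mathbb R^n$. The $r\times k$ matrices of rank less than $k$ form finitely many manifolds of codimension at least $r-k+1>n$. Thus, for almost every $(v_1,\dots,v_k)$, all the matrices $(\eta'(x_i)+v_i)_i$ have rank $k$.

Choose such vectors with $|v_i|<\varepsilon$. Add to $\eta'$ a continuous map of norm less than $\varepsilon$ that equals $v_i$ on $K_i$. The result belongs to $\mathcal U$ and is within $2\varepsilon$ of $\eta$. ∎

### B.3 Groups of Large Rank

Cohomology has $\mathbb Z/2$ coefficients, and $\bar w=w^{-1}$ denotes the total dual Stiefel–Whitney class.

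**Proposition B.1** (Thom, 1952; Wu, 1958). *If a closed smooth $n$-manifold has $\bar w_k\ne0$ with $k\ge1$, then it has no topological embedding in $\mathbb R^{n+k}$.*

**Proposition B.2** (Kamishima and Masuda, 2009, Lemmas 2.1 and 3.1). *Let $H_d$ be generated by the isometries $\gamma_1,\dots,\gamma_d$ of $\mathbb R^d$, where $\gamma_i$ adds $1/2$ to $x_i$ and, if $i<d$, negates $x_{i+1}$. Then $H_d$ is crystallographic and acts freely. The cohomology ring of $N_d=\mathbb R^d/H_d$ has degree-one generators $t_1,\dots,t_d$ and relations $t_1^2=0$ and $t_i^2=t_{i-1}t_i$ for $i>1$.*

*Proof of Theorem 3.4.* Let $d$ be a power of two and put $t=t_d$. The relations give $t^d=t_1\cdots t_d\ne0$.

The total Wu class $v$ satisfies $w=\mathrm{Sq}(v)$ and $\langle\mathrm{Sq}(z),[N_d]\rangle=\langle vz,[N_d]\rangle$ for every class $z$ (Milnor and Stasheff, 1974, §11). Replacing $z$ by $zv^{-1}$ gives
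$$
\langle\mathrm{Sq}(z)\,\bar w,[N_d]\rangle=\langle z,[N_d]\rangle .
$$
For $z=t+t^2+t^4+\dots+t^d$, the sum $\mathrm{Sq}(z)$ telescopes to $t$. Therefore $t\,\bar w_{d-1}=t^d\ne0$.

Write $n=d_1+\dots+d_{\alpha(n)}$ as a sum of powers of two, and let $G=\prod_iH_{d_i}$. By the Whitney and Künneth formulas, $\bar w_{n-\alpha(n)}(X_G)$ has the nonzero component $\bigotimes_i\bar w_{d_i-1}(N_{d_i})$. So $X_G$ does not embed in $\mathbb R^{2n-\alpha(n)}$. This follows from Proposition B.1 for $n\ge2$ and is clear for the circle. Lemma 3.1 now gives $n+r(G)-1\ge2n-\alpha(n)+1$. ∎

## Appendix C. Maps of Low Multiplicity

Let $X$ be a compact $n$-pseudomanifold, with a fixed metric. For $n=1$ it is a disjoint union of circles and intervals, and Theorem 3.6 is immediate. Assume $n\ge2$.

We may also assume that each $(n-1)$-simplex lies in exactly two $n$-simplices. Otherwise, subdivide barycentrically and double $X$ along the union of the $(n-1)$-simplices that lie in only one. A map on the double restricts to a map on $X$ of no larger multiplicity.

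### C.1 Isolating the Singular Set

**Lemma C.1.** *There are a convex polytope $Q\subset\mathbb R^{n-1}$ with nonempty interior and continuous maps $g_0:X\to Q$ and $h_0:X\to[-1,1]$ with the following properties, where $Z=g_0^{-1}(\partial Q)$ and $M=X\setminus Z$.*

1. *On $Z$, the map $g_0$ has finite fibers and $(g_0,h_0)$ has multiplicity at most $n-1$.*
2. *$M$ has a smooth $n$-manifold structure, and there is a fiberwise linear surjection $TM\to\mathbb R^{n-1}$.*

*Proof.* Pass to the barycentric subdivision and color the barycenter of each $i$-simplex by $i$. This defines a simplicial map
$$
\lambda=(\lambda_0,\dots,\lambda_n):X\to\Delta^n
$$
that is injective on each simplex. Let $E$ and $O$ be the sets of even and odd colors. Define $v\in\mathbb R^{n+1}$ by $v_i=1/|E|$ on $E$ and $v_i=-1/|O|$ on $O$. Project $\Delta^n$ along $v$, let $Q\subset\mathbb R^{n-1}$ be the image, and let $g_0$ be $\lambda$ followed by this projection.

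The point $\lambda+sv$ lies in $\Delta^n$ exactly when
$$
-|E|\min_{i\in E}\lambda_i\ \le\ s\ \le\ |O|\min_{i\in O}\lambda_i .
$$
If this interval is nondegenerate, the line meets the interior of $\Delta^n$ and projects to an interior point of $Q$. Otherwise, the line meets $\Delta^n$ in a single boundary point and projects to $\partial Q$. Hence
$$
Z=\Bigl\{x:\ \min_{i\in E}\lambda_i(x)=\min_{i\in O}\lambda_i(x)=0\Bigr\}.
$$
This is a subcomplex of dimension at most $n-2$. On it, $g_0$ determines $\lambda$, so $g_0$ has finite fibers there.

For each simplex $\sigma$ of $Z$, let $\mu_\sigma$ be the product of the barycentric coordinates at its vertices. Set $h_0=\sum_\sigma t_\sigma\mu_\sigma$, with small independent uniform random coefficients $t_\sigma$.

Suppose that $n$ distinct points of $Z$ have the same $g_0$ and the same value $t$ of $h_0$. They lie in distinct open simplices $\sigma_1,\dots,\sigma_n$ over one open face $\tau$ of $\Delta^n$. Once the coefficients of lower-dimensional simplices are fixed, the equations $h_0=t$ express $(t_{\sigma_1},\dots,t_{\sigma_n})$ as a smooth function of $(\lambda,t)\in\tau\times\mathbb R$. This domain has dimension at most $n-1$, so the event has probability zero. This proves (1).

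The set $M$ is covered by the open stars of the simplices whose color set is exactly $O$ or exactly $E$. Such a simplex is a chain of original faces in alternate dimensions. Each missing dimension can be filled in exactly two ways, independently of the others. For dimension $n$ this is the pseudomanifold condition, and for smaller dimensions it is a property of the faces of a simplex.

Consider a star of type $O$, and record the two choices for each $i\in E$ by the sign in $z_i=\pm\lambda_i$. The star becomes
$$
\Bigl\{(z,\lambda_O)\in\mathbb R^E\times\mathbb R_{>0}^O:\ \sum_{i\in E}|z_i|+\sum_{i\in O}\lambda_i=1\Bigr\}.
$$
Dropping one coordinate of $\lambda_O$ identifies it with an open convex subset of $\mathbb R^n$. Stars of type $E$ are treated in the same way.

Distinct stars of the same type are disjoint. Stars of different types meet in at most one open $n$-simplex, where the change of coordinates is affine. These charts make $M$ a smooth manifold. By the nerve theorem, $M$ is homotopy equivalent to a graph. A vector bundle of rank $n$ over a graph has a trivial summand of rank $n-1$, which proves (2). ∎

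### C.2 Fibers That Are Graphs

A smooth map $M\to\mathbb R^{n-1}$ is a **fold map** if, in suitable coordinates centered at any given point and at its image, it has the form $(w,a,b)\mapsto(w,u)$. Here $w\in\mathbb R^{n-2}$ and
$$
u=a\ \ (\text{regular}),\qquad u=a^2+b^2\ \ (\text{definite}),\qquad\text{or}\qquad u=a^2-b^2\ \ (\text{saddle}).\tag{2}
$$
We regard a section of the 1-jet bundle as a pair $(f,\Phi)$, where $f$ is a map and $\Phi$ is a fiberwise linear map of tangent bundles covering $f$.

**Proposition C.2** (Holonomic approximation; Eliashberg and Mishachev, 2002, §3.1). *Let $P$ be a subcomplex of positive codimension in a smooth triangulation of $M$, and let $(f,\Phi)$ be a section of $J^1(M,\mathbb R^q)$. There are a diffeomorphism $\chi$ of $M$, arbitrarily $C^0$-close to the identity, and a smooth map defined near $\chi(P)$ whose 1-jet is arbitrarily close to $(f,\Phi)$ there. Closeness may be prescribed by positive continuous functions on $M$.*

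**Proposition C.3** (Special case of Eliashberg et al., 2011, Thm. 2.3). *Let $N$ be a smooth $n$-manifold and $Y\subset\mathbb R^{n-1}$ an open ball. Let $\Phi:TN\to TY$ be a fiberwise linear surjection covering $f$. Suppose that $\Phi=df$ near a closed set $K\subset N$ with relatively compact complement. Then some fold map $N\to Y$ agrees with $f$ near $K$.*

Put $B=\operatorname{int}Q$.

**Lemma C.4.** *There is a proper fold map $g:M\to B$ that extends continuously to $X$ by $g_0$ on $Z$. It can be chosen so that, for each $k\ge1$, the set $\Sigma_k$ of ordered $k$-tuples of distinct singular points with a common image is a manifold of dimension $n-1-k$. In particular, $\Sigma_k$ is empty for $k\ge n$.*

*Proof.* Let $\kappa=\frac12\operatorname{dist}(g_0,\partial Q)$, which is positive on $M$. Take a smooth approximation $f$ of $g_0|_M$, the surjection $\Phi$ of Lemma C.1, and a fine smooth triangulation of $M$.

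Apply Proposition C.2 to the $(n-1)$-skeleton and move the triangulation by $\chi$. Use a cutoff to interpolate linearly between the resulting 1-jet and $(f,\Phi)$. Since surjectivity is an open condition, we obtain $(f',\Phi')$ with $\Phi'$ surjective everywhere and $\Phi'=df'$ near the skeleton.

If the triangulation and the approximations are fine enough, both $g_0$ and $f'$ send each $n$-simplex $\sigma$ into one open ball $Y_\sigma$ of diameter less than $\min_\sigma\kappa$. Apply Proposition C.3 to the interior of $\sigma$, with target $Y_\sigma$. The resulting maps agree with $f'$ near the skeleton, so they form a fold map $g$ with $|g-g_0|<\kappa$.

This inequality and the fold condition are open in the Whitney $C^\infty$ topology. A singular point imposes 2 conditions on a 1-jet, and equality of $k$ images imposes $(k-1)(n-1)$ more. By multijet transversality (Golubitsky and Guillemin, 1973, Ch. II, §4), a small perturbation makes every $\Sigma_k$ a manifold of dimension
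$$
kn-2k-(k-1)(n-1)=n-1-k.
$$
The inequality $|g-g_0|<\kappa$ gives $g(M)\subset B$ and the continuous extension to $X$. Since $X$ is compact and $g(Z)\subset\partial Q$, the map $g:M\to B$ is proper. ∎

Each fiber $F_y=g^{-1}(y)$, $y\in B$, is a finite graph, possibly with circle components. Its saddles have degree four and its definite points are isolated. Fix a Riemannian metric on $M$. By (2) and properness, the total length $L(y)$ of $F_y$ is locally bounded on $B$.

### C.3 Seeds and Bridges

After rescaling, a pair of charts as in (2) contains a **source box** $\{|w|,|a|,|b|\le2\}$ and a **target box** $\{|w|,|u|\le2\}$, both as small as we wish. Its **core** is $\{|w|<1,\ a^2+b^2<1\}$.

Using a compact exhaustion of $M$, choose such charts, indexed by $j=1,2,\dots$ and centered at points $p_j$, with three properties. The cores cover $M$, the target boxes are locally finite in $B$, and the diameters of the source boxes tend to zero in the metric of $X$.

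On the target boxes, define continuous sections of $g$ as follows:

- A regular chart has the section $s(w,u)=(w,u,0)$.
- A definite chart has the section $s(w,u)=(w,\sqrt u,0)$, defined only for $u\ge0$.
- A saddle chart has two sections $s^\pm$, equal to $(w,\pm\sqrt u,0)$ for $u\ge0$ and to $(w,0,\pm\sqrt{-u})$ for $u\le0$.

Every point of a core is joined within its fiber to one of the sections of that chart.

**Seeds.** We call each of these sections a seed. Fix a smooth function $\psi\ge0$ on $\{|w|,|u|<2\}$ that vanishes on $\{|w|,|u|\le1\}$ and tends to infinity at the boundary. A seed $s_e$ of chart $j$ receives an offset $\tau_e\in(0,1/j)$ and the cost
$$
c_e(y)=h_0(p_j)+\tau_e+\psi(w,u).
$$
Set $c_e=\infty$ outside the open target box, so that $c_e:B\to(-\infty,\infty]$ is continuous. The seed is **available** at $y$ if $s_e(y)$ is defined and $c_e(y)<\infty$.

**Pieces of the saddle set.** Each saddle chart $j$ receives a radius $\rho_j\in(1,2)$. Let $C_j$ be the disc $\{|w_j|\le\rho_j,\ a_j=b_j=0\}$ with the open discs $\{|w_i|<\rho_i,\ a_i=b_i=0\}$ of all saddle charts $i<j$ removed. The sets $C_j$ are compact, they cover the saddles, and $g$ is injective on each. Moreover,
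$$
x\in C_i\cap C_j,\quad i<j\qquad\Longrightarrow\qquad |w_i(x)|=\rho_i.\tag{3}
$$
Associate to seeds and pieces the following subsets of $B\times\mathbb R$, which we call **walls**:
$$
\Gamma_e=\{(y,c_e(y)):c_e(y)<\infty\},\qquad \Gamma'_j=g(C_j)\times\mathbb R .
$$
They form a locally finite indexed family of closed sets.

**Lemma C.5.** *The offsets and radii can be chosen so that no point lies on more than $n$ walls.*

*Proof.* Choose them independently and uniformly in their intervals. Suppose that $(y,t)$ lies on $\Gamma_e$ for $e\in A$ and on $\Gamma'_j$ for $j\in I$, where $|A|+|I|=n+1$.

Each $C_j$ with $j\in I$ contains exactly one point of $F_y$. Let $x_1,\dots,x_k$ be the distinct points obtained. With the convention $\Sigma_0=B$, these data determine a point of $\Sigma_k\times\mathbb R$, a manifold of dimension $n-k$.

For each $x_l$, (3) gives $\rho_i=|w_i(x_l)|$ for all but the largest index $i\in I$ with $x_l\in C_i$. For each $e\in A$, the equation $c_e(y)=t$ determines $\tau_e$. Thus a vector of
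$$
(|I|-k)+|A|=n+1-k
$$
distinct random parameters lies in the image of a fixed smooth map on an open subset of $\Sigma_k\times\mathbb R$. This has probability zero. There are only countably many choices of $A$, of $I$, and of the grouping of $I$. ∎

Fix such a choice. For $(y,t)\in B\times\mathbb R$, consider the largest radius, not exceeding $\min(1,\operatorname{dist}(y,\partial Q))$, for which the open ball about $(y,t)$ meets at most $n$ walls. This is a positive 1-Lipschitz function of $(y,t)$. Its minimum $\delta(y)$ over $t\in[-1,3]$ is therefore positive and continuous. Choose a continuous function $\varepsilon:B\to(0,\infty)$ with
$$
\varepsilon(y)L(y)<\delta(y).\tag{4}
$$

**Bridges.** For each nonempty $C_j$, let $U_j$ be the set of points $y$ in the open target box of chart $j$ with $\operatorname{dist}(y,g(C_j))<\delta(y)$. This is an open neighborhood of $g(C_j)$. For $y\in U_j$, bridge $j$ joins $s_j^+(y)$ and $s_j^-(y)$ at cost
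$$
\beta_j(y)=\frac{\operatorname{dist}(y,g(C_j))}{\operatorname{dist}(y,\mathbb R^{n-1}\setminus U_j)} .
$$
The function $\beta_j:B\to[0,\infty]$ is continuous, vanishes on $g(C_j)$, and is infinite outside $U_j$.

### C.4 The Last Coordinate

A **route** in $F_y$ starts at an available seed $s_e(y)$ and pays $c_e(y)$. It may then move along $F_y$, paying $\varepsilon(y)$ per unit length. It may also jump across a bridge in either direction, paying $\beta_j(y)$. For $x\in M$, define
$$
h(x)=\text{the least cost of a route in }F_{g(x)}\text{ ending at }x .
$$
The minimum is attained, because it suffices to consider routes that use each bridge at most once and follow shortest paths between jumps.

If $x$ lies in the core of chart $j$, a seed of that chart gives
$$
h(x)\le h_0(p_j)+1/j+\delta(g(x)).\tag{5}
$$
In particular, $-1\le h\le3$. On $Z$, set $h=h_0$.

**Lemma C.6.** *The function $h$ is continuous on $X$.*

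*Proof.* Let $x_\nu\in M$ converge to $x\in X$, and put $y_\nu=g(x_\nu)$ and $y=g(x)$. We show that $h(x_\nu)\to h(x)$.

*Lower semicontinuity at $x\in M$.* Take cheapest routes to $x_\nu$ that use each bridge at most once. By local finiteness, along a subsequence realizing $\liminf h(x_\nu)$ they use the same seed and the same sequence of directed bridges. The seed and bridge costs are bounded and the domain of the seed is closed, so all of these can be used at $y$.

The paths between jumps have bounded length. By the Arzelà–Ascoli theorem, a further subsequence converges to paths in $F_y$ whose lengths are at most the limiting lengths. Hence $h(x)\le\liminf h(x_\nu)$.

*Upper semicontinuity at $x\in M$.* We first record a local fact.

> $(*)$ If $q_\nu,q'_\nu\in F_{y_\nu}$ converge to the same point $q\in M$, then one can travel from $q_\nu$ to $q'_\nu$ at a cost tending to zero.

If $q$ is regular or definite, (2) provides a short arc in the fiber. If $q$ is a saddle, choose $j$ with $q\in C_j$. In chart $j$, each of the two points is joined by a short arc of the fiber to one of $s_j^\pm(y_\nu)$, and $\beta_j(y_\nu)\to0$. This proves $(*)$.

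Now take a cheapest route to $x$, with seed $s_e$. This seed is available at $y_\nu$ for large $\nu$. The only case to check is that $s_e(y)$ is a definite point. Such a point is isolated in $F_y$ and is not the end of a bridge, so $x=s_e(y)$. Then $x_\nu$ eventually lies in the same definite chart, and $u(y_\nu)\ge0$.

Cut the route into jumps and finitely many arcs with regular interiors. Each jump can be made at $y_\nu$, with converging endpoints and cost. By the implicit function theorem, every compact subarc of the interior of an arc is a $C^1$ limit of arcs in $F_{y_\nu}$. Letting these subarcs grow slowly, we obtain arcs in $F_{y_\nu}$ whose endpoints and lengths converge to those of the whole arc.

Close the finitely many gaps, including those at $s_e(y_\nu)$ and $x_\nu$, using $(*)$. The result is a route to $x_\nu$ of cost $h(x)+o(1)$.

*Continuity at $x\in Z$.* Here $y\in\partial Q$, and $g^{-1}(y)$ is finite by Lemma C.1. By compactness, $F_{y_\nu}$ lies within distance $o(1)$ of this finite set.

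Each target box is compact in $B$, so the least index of a target box containing $y_\nu$ tends to infinity. Hence all jumps in $F_{y_\nu}$ have size $o(1)$ in $X$. Every route to $x_\nu$ therefore stays within $o(1)$ of $x$, and the chart of its seed is centered within $o(1)$ of $x$. This gives $h(x_\nu)\ge h_0(x)-o(1)$.

The reverse inequality follows from (5), since $j\to\infty$, $p_j\to x$ and $\delta(y_\nu)\to0$. ∎

**Lemma C.7.** *For $y\in B$ and $t\in\mathbb R$, at most $2n$ points of $F_y$ satisfy $h=t$.*

*Proof.* We may assume $t\in[-1,3]$. For each saddle $q\in F_y$, choose $j$ with $q\in C_j$. Bridge $j$ has cost zero at $y$ and both of its ends are $q$, so distinct saddles receive distinct bridges.

Split $q$ into two points, each carrying two of its four half-edges, and let bridge $j$ join the two copies. Attach any seed or other bridge end at $q$ to either copy. The resulting space $\widetilde F$ is a disjoint union of circles and points, of total length $L(y)$. Cheapest costs are unchanged, so it suffices to count the points of $\widetilde F$ with $h=t$.

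For $x\in\widetilde F$, let $k(x)$ be the least number of jumps in a cheapest route to $x$. Call a route *best* if it attains both $h(x)$ and $k(x)$. Every initial part of a best route is best. A jump in a best route therefore strictly increases $(h,k)$ in lexicographic order. In particular, each bridge has at most one end at which best routes land.

Suppose that $h(x)=t$, and take a best route to $x$. Let $q$ be its last landing point, or its starting point if it has no jumps. The rest of the route is a shortest arc in $\widetilde F$, so
$$
t=h(q)+\varepsilon(y)\operatorname{dist}_{\widetilde F}(q,x).\tag{6}
$$

Consider the open ball of radius $\delta(y)$ about $(y,t)$. If $q$ is the landing end of bridge $j$, then $y\in U_j$, so the ball meets $\Gamma'_j$. If the route has no jumps and starts at $s_e(y)$, then $h(q)=c_e(y)$, and (4) and (6) show that the ball meets $\Gamma_e$.

The ball meets at most $n$ walls, and each wall accounts for at most one point $q$. For a given $q$, equation (6) has at most two solutions $x$, since the component of $q$ is a circle or a point. There are thus at most $2n$ points in total. ∎

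### C.5 Proofs of the Upper Bounds

*Proof of Theorem 3.6.* By Lemmas C.4 and C.6, the map $(g,h):X\to\mathbb R^{n-1}\times\mathbb R$ is continuous. Its fibers over $B\times\mathbb R$ lie in $M$ and have at most $2n$ points by Lemma C.7. Its fibers over $\partial Q\times\mathbb R$ lie in $Z$ and have at most $n-1$ points by Lemma C.1. ∎

*Proof of Theorem 3.5.* The barycentric subdivision of the Voronoi tessellation of a $G$-orbit is a $G$-invariant triangulation of $\mathbb R^n$. After two further barycentric subdivisions, the orbits of simplices form a finite triangulation of $X_G$ (Bredon, 1972, Ch. III, §1).

Every simplex of this triangulation lies in an $n$-simplex. An $n$-simplex containing the image of an $(n-1)$-simplex $\sigma\subset\mathbb R^n$ is the image of one of the two $n$-simplices containing $\sigma$. So $X_G$ is a compact $n$-pseudomanifold.

Theorem 3.6 gives a query map of multiplicity at most $2n$. Lemma 3.7 gives $3n$ bases that are independent on its fibers. By Lemma 3.1, the resulting symmetrizer is universal. ∎
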